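# A note on an elementary proof of the universal approximation capability of support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hammer and Gersmann showed that support vector machines (SVMs) with dot product, translation invariant, or polynomial kernels are universal approximators. We give a short proof of this result in full generality, including discontinuous kernels. One deterministic argument handles training for both regression and classification, and one differentiation argument handles all three types of kernels. No approximation theorem for neural networks and no generalization bound is used.

**Keywords:** classification, coreset, kernel, regression, support vector machine, universal approximation

## 1. Introduction

The weights of a support vector machine (SVM) [2] solve an optimization problem posed on finitely many examples. A proof of universal approximation therefore has two tasks: to find weights which approximate the target, and to show that training can produce such weights. Hammer and Gersmann [4](Theorems 1–3) established universality for the standard kernels. For the first task they invoke theorems on neural networks by Hornik [6] and by Park and Sandberg [9, 10], and they add a rank computation for polynomial kernels. For the second they use a covering argument in regression and a bound based on the fat-shattering dimension [12] in classification.

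The shortest alternative known to us uses universal kernels. Steinwart [14] treats kernels given by power series with the Stone–Weierstrass theorem, and he proves consistency of the maximal margin classifier. Continuous translation invariant kernels are treated in [8, 13, 17] by means of the Hahn–Banach theorem, the representation of functionals by measures, Bochner's theorem, and uniqueness theorems for entire functions. This route assumes continuity, which the classification result of [4] does not. For example, that result applies to the kernel $e^{-|x-y|^2}+\mathbf 1_{x=y}$. Its feature vectors have mutual distance at least $\sqrt2$, so a covering argument is unavailable.

We will prove the full result in two steps. First, we repeatedly add a badly fitted point to the training set. Each addition increases the squared norm of the weight vector by at least a fixed amount, so the process stops. Second, we obtain all monomials by differentiating $\varphi(x\cdot y)$ with respect to $y$ at the origin. Dot product and polynomial kernels already have this form, and a single integral reduces translation invariant kernels to the case $\varphi=\cos+\sin$.

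Both devices are borrowed. The first is the greedy argument behind maximum margin coresets [3, 5] and cutting plane training [16]. The second is familiar from neural networks [7, 11]; see [1] for related approximation by waves of low frequency. The action of a convolution on waves is classical, and $\cos+\sin$ is Hartley's function. Our contribution is the resulting proof, in particular the common treatment of both losses with a free bias, and the reduction of all three kernel types to one lemma without assuming continuity.

## 2. Support vector machines

A kernel on $\mathbb R^n$ is a function $k(x,y)=\Phi(x)\cdot\Phi(y)$, where $\Phi$ maps $\mathbb R^n$ into a real Hilbert space $X$. We do not require $X$ to be separable. Denote by $\mathcal L(k)$ the vector space of all functions

$$f(x)=w\cdot\Phi(x)+b,\qquad w\in X,\ b\in\mathbb R. \tag{1}$$

It contains the constants and the functions $k(\cdot,y)$.

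Assume a target function $g$ is given. The constraints of training prescribe a closed interval $J_x$ for the output at $x$:

$$J_x=\begin{cases}[g(x)-\epsilon,\ g(x)+\epsilon]&\text{for regression with accuracy }\epsilon>0,\\ [1,\infty)&\text{for classification, if }g(x)=1,\\ (-\infty,-1]&\text{for classification, if }g(x)=-1.\end{cases} \tag{2}$$

We call $f\in\mathcal L(k)$ *admissible* on a set $S$ if $f(x)\in J_x$ for all $x\in S$. An *SVM trained on* a finite nonempty set $S$ is any function $f_S=w_S\cdot\Phi+b_S$ which minimizes $|w_S|$ subject to being admissible on $S$. These are exactly the optimization problems (2) and (7) of [4].

Denote by $\mathcal{SVM}(k)$ the class of all $f_S$ which arise in regression. Denote by $\mathcal{SVM}^{\mathrm H}(k)$ the class of all $\mathrm H\circ f_S$ which arise in classification, where $\mathrm H(t)=1$ for $t\ge0$ and $\mathrm H(t)=-1$ otherwise.

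Projecting a weight vector onto the span of $\Phi(S)$ leaves the outputs on $S$ unchanged, so $w_S$ lies in this span. Hence $f_S$ is a finite kernel expansion, and it is measurable if $k$ is. Throughout, measurable means Borel measurable, and integrable functions are understood to be measurable.

## 3. Approximation capability

We use the definitions of [4]. A class of real functions has the *universal approximation capability* if, on each compact $C\subset\mathbb R^n$, every continuous $g:C\to\mathbb R$ is a uniform limit of its members. A class of classifiers has this capability if, given a Borel probability measure $P$, a measurable $g:\mathbb R^n\to\{-1,1\}$, and $\delta>0$, it has a member $f$ with $P(f\ne g)<\delta$.

For nonempty compact $C$, denote by $V(k,C)$ the set of uniform limits on $C$ of functions in $\mathcal L(k)$. This is a vector space which is closed under uniform limits.

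Besides calculus and basic integration, we need only the following textbook facts.

- **(W)** Every continuous function on a compact subset of $\mathbb R^n$ is a uniform limit of polynomials.
- **(R)** The probability of a Borel set in $\mathbb R^n$ is the supremum of the probabilities of its compact subsets.
- **(H1)** A nonempty closed convex set $W\subset X$ has a unique shortest vector $w^*$, and $|w|^2\ge|w^*|^2+|w-w^*|^2$ for all $w\in W$.
- **(H2)** A bounded linear functional on a linear subspace of $X$ has the form $u\mapsto w\cdot u$ for some $w\in X$.

## 4. Approximation capability of support vector machines

We begin with the effect of training.

**Observation 1.** *Assume $w\cdot\Phi+b$ is admissible on a finite nonempty set $S$. Then an SVM $f_S$ exists, and*

$$|w|^2\ge|w_S|^2+|w-w_S|^2. \tag{3}$$

*Proof.* A vector $v$ can be completed by a bias to an admissible function iff the finitely many intervals $J_x-v\cdot\Phi(x)$, $x\in S$, have a common point. This holds iff they meet pairwise, *i.e.*, iff $v\cdot(\Phi(x)-\Phi(z))$ lies in the closed interval $J_x-J_z$ for all $x,z\in S$. These vectors $v$ form a closed convex set, so (H1) applies. ∎

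**Lemma 1.** *Assume $|\Phi|\le R$ on a nonempty set $C$, where $R>0$, and some $f_0=w_0\cdot\Phi+b_0$ is admissible on $C$. Then an SVM trained on a suitable finite $S\subset C$ satisfies, on all of $C$, $|f_S-g|\le3\epsilon$ in regression and $\mathrm H\circ f_S=g$ in classification.*

*Proof.* If every two of the intervals $J_x$, $x\in C$, meet, then $g$ varies by at most $2\epsilon$ in regression and is constant in classification. Training on a single point then yields a constant with the required property.

Otherwise, let $S$ initially consist of two points with disjoint intervals. No constant is admissible on these points, so $w_S\neq0$ throughout the following process. Put $\eta=2\epsilon$ in regression and $\eta=1$ in classification. As long as some $x\in C$ satisfies $\operatorname{dist}(f_S(x),J_x)\ge\eta$, replace $S$ by $T=S\cup\{x\}$ and retrain. If the process stops, $f_S$ has the required property. We claim that each step satisfies

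$$|w_T-w_S|\ge\frac{\eta}{2R}. \tag{4}$$

The function $h=f_T-f_S$ has $|h(x)|\ge\eta$, since $f_T(x)\in J_x$. If (4) fails, then

$$|h(z)-h(x)|\le 2R\,|w_T-w_S|<\eta\qquad\text{for all }z\in S,$$

so $h$ is positive on all of $S$ or negative on all of $S$. For a small constant $c$ of the same sign, $f_S+c$ lies strictly between $f_S$ and $f_T$ on the finite set $S$. So does $(1-t)f_S+c$ for small $t>0$. This function is therefore admissible on $S$, and its weight vector $(1-t)w_S$ is shorter than $w_S$. The contradiction proves (4).

By (3) and (4), each step increases $|w_S|^2$ by at least $(\eta/(2R))^2$. By (3) again, $|w_S|\le|w_0|$ at all times. Hence there are at most $(2R|w_0|/\eta)^2$ steps. ∎

Consequently, it suffices to approximate polynomials with unrestricted weights.

**Lemma 2.** *Assume $k$ is a measurable kernel and $V(k,C)$ contains all polynomials for every nonempty compact $C$. Then $\mathcal{SVM}^{\mathrm H}(k)$ has the universal approximation capability. So does $\mathcal{SVM}(k)$ if $k(x,x)$ is bounded on compact sets.*

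*Proof.* For regression, let $g$ be continuous on a compact set $C$. By (W), choose a polynomial $q$ within $\epsilon/2$ of $g$ on $C$, and then $f_0\in\mathcal L(k)$ within $\epsilon/2$ of $q$. Now $f_0$ is admissible on $C$ and $|\Phi(x)|^2=k(x,x)$ is bounded there. Lemma 1 yields an SVM within $3\epsilon$ of $g$.

For classification, let $g$, $P$, and $\delta\in(0,1)$ be given. Choose $R>0$ with $P(\{x\mid k(x,x)\le R^2\})>1-\delta$. By (R), there are compact sets

$$C_\pm\subset\{x\mid g(x)=\pm1,\ k(x,x)\le R^2\}$$

whose union $C$ has $P(C)>1-\delta$. They are disjoint, so $g$ is continuous on $C$. Choose a polynomial $q$ within $1/2$ of $2g$ on $C$, and then $f_0\in\mathcal L(k)$ within $1/2$ of $q$. Now $f_0$ is admissible on $C$, and Lemma 1 yields a classifier which equals $g$ on $C$. ∎

The polynomials will come from differentiation.

**Lemma 3.** *Assume $C$ is nonempty and compact, $\varphi:\mathbb R\to\mathbb R$ is infinitely differentiable near $0$, and $x\mapsto\varphi(x\cdot y)$ belongs to $V(k,C)$ for all $y$ near $0$. If $\varphi^{(j)}(0)\ne0$, then $V(k,C)$ contains every monomial of degree $j$.*

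*Proof.* Choose $a>0$ such that $\varphi$ is smooth on a neighborhood of $[-a,a]$. Choose an open ball $U$ around $0$ on which the assumption holds, so small that $|x\cdot y|\le a$ for $x\in C$, $y\in U$. We show by induction on $j$ that

$$x\mapsto m(x)\,\varphi^{(j)}(x\cdot y)$$

belongs to $V(k,C)$ for every monomial $m$ of degree $j$ and every $y\in U$. The case $j=0$ is assumed. Applying the statement for $j$ at $y$ and at $y+te_i$, where $e_i$ is a coordinate vector and $t\neq0$ is small, we see that $V(k,C)$ contains

$$x\mapsto m(x)\,\frac{\varphi^{(j)}(x\cdot y+tx_i)-\varphi^{(j)}(x\cdot y)}{t}.$$

As $t\to0$, this tends to $x_i\,m(x)\,\varphi^{(j+1)}(x\cdot y)$. The convergence is uniform on $C$, because $C$ is bounded and $\varphi^{(j+2)}$ is bounded on $[-a,a]$. This completes the induction. Finally, put $y=0$ and divide by $\varphi^{(j)}(0)$. ∎

We can now prove the theorems of [4], keeping their numbers. The first is stated there for functions $\sigma$ which are nonpolynomial and analytic near $\theta$; smoothness suffices.

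**Theorem 1.** *Let $k(x,y)=\sigma(x\cdot y+\theta)$ be a measurable kernel, where $\sigma$ is infinitely differentiable near $\theta$ and $\sigma^{(j)}(\theta)\ne0$ for all $j\ge1$. Then $\mathcal{SVM}^{\mathrm H}(k)$ has the universal approximation capability. So does $\mathcal{SVM}(k)$ if $k$ is continuous.*

*Proof.* For $\varphi(t)=\sigma(t+\theta)$, the function $x\mapsto\varphi(x\cdot y)$ is $k(\cdot,y)\in\mathcal L(k)$. By Lemma 3, $V(k,C)$ contains all monomials of positive degree. It also contains the constants, so Lemma 2 applies. ∎

For regression, the next theorem is stated in [4] with the additional assumption that $\sigma$ is bounded and continuous. We do not need it.

**Theorem 2.** *Let $k(x,y)=\sigma((x-y)/d)$ be a kernel, where $d\ne0$ is fixed and $\sigma:\mathbb R^n\to\mathbb R$ is integrable with $\int\sigma\ne0$. Then both $\mathcal{SVM}^{\mathrm H}(k)$ and $\mathcal{SVM}(k)$ have the universal approximation capability.*

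*Proof.* Absorbing $d$ into $\sigma$, we may assume $d=1$. The function $\sigma$ is even because $k$ is symmetric, and $|\Phi(x)|^2=\sigma(0)$ is constant. Put $\varphi=\cos+\sin$, so that $\varphi(s+t)=\varphi(s)\cos t+\varphi'(s)\sin t$. Substituting $z=x+v$ gives

$$\int k(x,z)\,\varphi(z\cdot y)\,dz=\lambda(y)\,\varphi(x\cdot y),\qquad \lambda(y)=\int\sigma(v)\cos(v\cdot y)\,dv, \tag{5}$$

since the sine term is odd in $v$.

For fixed $y$, the left hand side belongs to $V(k,C)$ as a function of $x$. Indeed, for $r>0$,

$$u\mapsto\int_{|z|\le r}(u\cdot\Phi(z))\,\varphi(z\cdot y)\,dz$$

is a bounded linear functional on the span of $\Phi(\mathbb R^n)$, the integrand being measurable and at most $2\sqrt{\sigma(0)}\,|u|$ in modulus. By (H2) it has the form $u\mapsto w_r\cdot u$. (This is the usual way to integrate a kernel, cf. [15](Theorem 4.26).) Taking $u=\Phi(x)$ shows that, on $C$, the function $w_r\cdot\Phi$ differs from the left hand side of (5) by at most $2\int_{|v|>r-\rho}|\sigma(v)|\,dv$, where $\rho=\max_{x\in C}|x|$. This bound tends to $0$ as $r\to\infty$.

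The function $\lambda$ is continuous by dominated convergence, and $\lambda(0)=\int\sigma\ne0$. Hence we may divide (5) by $\lambda(y)$ for $y$ near $0$, and Lemma 3 applies to $\varphi$. Since $\varphi^{(j)}(0)=\pm1$ for every $j$, all polynomials belong to $V(k,C)$. Lemma 2 finishes the proof. ∎

**Theorem 3.** *Let $k_d(x,y)=(x\cdot y+1)^d$. Then both $\bigcup_{d\ge1}\mathcal{SVM}^{\mathrm H}(k_d)$ and $\bigcup_{d\ge1}\mathcal{SVM}(k_d)$ have the universal approximation capability.*

*Proof.* By Lemma 3 with $\varphi(t)=(t+1)^d$, the space $V(k_d,C)$ contains all polynomials of degree at most $d$. Every $k_d(x,x)$ is bounded on every compact set. In the proof of Lemma 2 we can therefore drop the condition $k(x,x)\le R^2$ and choose $C$ and $q$ without reference to the kernel. The rest of that proof applies to $k=k_d$ for any $d\ge\max\{1,\deg q\}$. ∎

The supplementary result of [4] on finite training sets follows as well.

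**Theorem 4.** *Let $(x^1,y_1),\dots,(x^p,y_p)$ be training patterns with distinct inputs. For every $\epsilon>0$, training an SVM with kernel $k_{p-1}$ and accuracy $\epsilon$ on these patterns has a solution, which fits every $y_i$ within $\epsilon$.*

*Proof.* The polynomial

$$q(x)=\sum_{i=1}^p y_i\prod_{j\ne i}\frac{(x-x^j)\cdot(x^i-x^j)}{|x^i-x^j|^2}$$

has degree at most $p-1$ and satisfies $q(x^i)=y_i$. As just shown, it lies in $V(k_{p-1},C)$ for $C=\{x^1,\dots,x^p\}$. Hence an admissible function exists for every $\epsilon>0$, and Observation 1 applies. ∎

## 5. Conclusions

The universal approximation capability of SVMs follows from the Weierstrass theorem by difference quotients, one convolution identity, and the growth of the weight vector under retraining. The argument covers Theorems 1–4 of [4] under the original assumptions or weaker ones. The width in Theorem 2 stays fixed throughout, whereas it is a free parameter of the networks in [9, 10].

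The proof of Theorem 4 also applies to the kernels of Theorems 1 and 2, since their spaces $V(k,C)$ contain all polynomials. Thus these kernels can fit every finite training set with distinct inputs. This was posed as a question for dot product kernels in [4]; for continuous universal kernels it is known from [14](Proposition 5).

Finally, Lemma 1 needs at most $2+(2R|w_0|/\eta)^2$ training points, a bound of the type familiar from coresets [3, 5]. Turning it into a rate of approximation would require an estimate of $|w_0|$ in terms of the target and the accuracy, which we have not attempted.
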